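# The Price of Time Consistency in Inequity-Averse Stochastic Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the inequity of expected costs in a multistage decision process is known to be time-inconsistent in general. We determine how close to this ex-ante optimum a time-consistent policy can come, simultaneously on all finite instances with at most $T$ stages. Costs are nonnegative, the equitable aggregation function $\mathcal I$ is convex and positively homogeneous, and time consistency means that every continuation of a proposed strategy is proposed again. Necessary and sufficient conditions for the achievable approximation factors are derived, for deterministic as well as for randomized strategies. For the Rawlsian measure, $n$ individuals and deterministic strategies, the best factor is the positive root of $\rho^T=\sum_{j=0}^{T-1}(n-1)^j\rho^{T-1-j}$. In general, let $P=n\,\mathcal I(1,0,\dots,0)/\mathcal I(1,\dots,1)$. As $P\to\infty$, uniformly in $T$, the best factor is asymptotic to $P^{1-1/T}$ without randomization and to $(\gamma P)^{1-1/T}$ with it, where $\gamma$ moves from $1/4$ for short horizons to $1/e$ for long ones.

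**Keywords:** Decision processes, equity, time consistency, stochastic optimization, worst-case analysis

## 1 Introduction

A public decision maker (DM) who acts under uncertainty may want to distribute risks fairly. The *ex-ante* approach does this by applying an equitable aggregation function $\mathcal I$ to the vector of the individuals' expected costs. With several decision stages, a conflict appears. A plan may balance a burden for one person in one scenario against a burden for another person in another scenario. Once the scenario is known, the remainder of the plan no longer looks fair.

[Gutjahr, 2021] formalized this conflict for multistage stochastic optimization. He showed that the Global Ex-Ante (GEA) policy, which proposes the ex-ante optimal strategies, is time-inconsistent for the Rawlsian measure and for Gini-based measures. The Global Ex-Post (GEP) policy, which minimizes expected inequity, is time-consistent. So is his Recursive Ex-Ante (REA) policy, which optimizes the ex-ante criterion by backward induction. These results exclude *exact* ex-ante optimality. They leave open how much of it has to be given up, and whether REA is the best response.

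We answer both questions in the worst-case sense, for nonnegative costs and for all equitable aggregation functions that are convex and positively homogeneous. This class contains the Rawlsian measure, the conditional $\beta$-mean and the Gini-based measures. We call a policy time-consistent if the entire continuation of each proposed strategy is proposed again in the next stage. The *price of consistency* (PoC) for horizon $T$ is the best factor by which such a policy can approximate the ex-ante optimum on all instances with at most $T$ stages. It is governed by the number
$$P=n\,\mathcal I(1,0,\dots,0)\,/\,\mathcal I(1,\dots,1),$$
which equals $1$ for the utilitarian measure and $n$ for the Rawlsian measure. The results are as follows.

(i) For deterministic strategies, Theorem 1 characterizes all achievable guarantees, even if they vary with the number of remaining stages. They are attained by a rule that keeps the current plan until a threshold test fails. For the Rawlsian measure and $T=2$, the PoC is $(1+\sqrt{4n-3})/2$, whereas REA and GEP can lose a factor arbitrarily close to $n$.

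(ii) Theorem 2 gives the corresponding characterization when lotteries over actions are allowed. With or without lotteries, the PoC for $T\ge2$ exceeds $1$ for every function in our class except the multiples of the utilitarian measure.

(iii) Theorem 3 determines both prices up to a factor $1+o(1)$ as $P\to\infty$, uniformly in $T$. In this limit, lotteries gain a factor $4^{1-1/T}$ if $T\le\log_2P$, and a factor $e$ if $T/\log P\to\infty$.

Section 2 discusses earlier work, and Section 3 introduces the model. Deterministic strategies are treated in Section 4 and randomized ones in Section 5. Section 6 contains the asymptotic analysis, and Section 7 gives concluding remarks.

## 2 Related Literature

The model and the inconsistency results that we strengthen are those of [Gutjahr, 2021]. Their qualitative background is classical. [Myerson, 1981] relates the agreement of ex-ante and ex-post judgments to utilitarianism, and [Hammond, 1988] derives the independence axiom from consistent consequentialist behavior in decision trees; see also [Machina, 1989]. That exact consistency singles out linear criteria is therefore to be expected, and our contribution is the size of the unavoidable loss. The REA policy applies the consistent planning of [Strotz, 1955].

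The idea of looking for a strategy that is nearly optimal from the viewpoint of every decision node is not ours. [Jaffray, 1998] and [Nielsen and Jaffray, 2006] implement resolute choice as a compromise between the successive selves of the DM. For rank-dependent utility, [Jeantet et al., 2012] balance optimality against the incentive to deviate by a minimax regret criterion. These works give procedures for a given decision tree. We ask which tolerances suffice for *all* trees. To our knowledge, this has not been determined before for any of the inequity-averse measures considered here.

In risk-averse optimization, [Iancu et al., 2015] study how tightly a static coherent risk measure can be approximated by a nested, time-consistent one on a given scenario tree. [Shapiro and Li, 2026] construct conditional risk measures under which a given policy becomes time-consistent. Both works change the criterion, while we keep it fixed in all stages. Measuring a normative requirement by a worst-case relative loss follows the price of fairness of [Bertsimas et al., 2011].

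## 3 Problem Formulation

There are $n\ge2$ individuals, and all vectors lie in $\mathbb R^n_+$. We write $e_k$ for the $k$th unit vector, $\mathbf 1$ for the all-ones vector, $|y|=\sum_iy_i$, and $w\vee\alpha$ for the vector with components $\max(w_i,\alpha)$.

Throughout, $\mathcal I:\mathbb R^n_+\to\mathbb R_+$ is **nondecreasing, symmetric, convex, positively homogeneous and not identically zero**. Symmetry and convexity imply the weak Pigou-Dalton principle. Since only ratios matter, we scale $\mathcal I$ so that $\mathcal I(e_k)=1$. Then $\mathcal I$ is the restriction of a norm, and $\max_iy_i\le\mathcal I(y)\le|y|$. The dual norm and its unit sphere are
$$\mathcal I^*(w)=\max\{w\cdot y:\ \mathcal I(y)=1\},\qquad W=\{w\ge0:\ \mathcal I^*(w)=1\}.$$
The function $\mathcal I^*$ is nondecreasing, and
$$w\cdot y\le\mathcal I^*(w)\,\mathcal I(y),\qquad \mathcal I(y)=\max_{w\in W}w\cdot y,\qquad w_k\le\mathcal I^*(w),\qquad\mathcal I^*(e_k)=1 .$$
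Averaging the components of $y$ does not increase $\mathcal I(y)$. Therefore
$$P=n/\mathcal I(\mathbf 1)=\mathcal I^*(\mathbf 1).$$
From $|y|\le P\,\mathcal I(y)\le P|y|$ we see that $P\ge1$, with equality exactly for the utilitarian measure $\mathcal I(y)=|y|$.

As in [Gutjahr, 2021], a *$t$-stage instance* $J$ has $t$ successive decisions with a random event between any two of them. The sets of actions and events are finite. Event sequences have positive probabilities that do not depend on the decisions. Each feasible sequence of decisions, together with a sequence of events, yields a cost vector, which we assume to be **nonnegative**.

After a first action $x$ and a first event $s$ of probability $p_s$, there remains the $(t-1)$-stage *reduced instance* $J^{x,s}$, equipped with the conditional probabilities. For convenience, we let a dummy event follow the last decision, and regard the final cost vector as a $0$-stage instance with a single strategy.

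**Definition 1.** A *randomized strategy* $Z$ for $J$ consists of a distribution $q$ on the feasible first actions and, for every $x$ with $q_x>0$ and every $s$, a randomized strategy $Z^{x,s}$ for $J^{x,s}$. The $Z^{x,s}$ are the *continuations* of $Z$. The strategy is *deterministic* if all distributions occurring in it are point masses. Its expected cost vector is
$$c(Z)=\sum_xq_x\sum_sp_s\,c(Z^{x,s}).$$

We consider two settings. In the first, only deterministic strategies are allowed; in the second, all randomized ones. In either setting, $\mathrm{OPT}(J)$ is the minimum of $\mathcal I(c(Z))$ over the allowed strategies, and a minimizer is called *optimal*.

**Definition 2.** A *policy* $\pi$ for horizon $T$ assigns a nonempty set $\pi(J)$ of proposed strategies to every instance $J$ with at most $T$ stages. It is *time-consistent* if $Z\in\pi(J)$ implies $Z^{x,s}\in\pi(J^{x,s})$ for all continuations of $Z$.

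For $T=2$ and deterministic strategies, this is the definition in [Gutjahr, 2021]. For larger $T$, the formal condition stated there concerns only the next action. We impose it on the whole continuation, because a guarantee on $c(Z)$ depends on all planned decisions. The price under the next-action condition is determined in Proposition 2.

**Definition 3.** A vector $(\rho_1,\dots,\rho_T)\in[1,\infty)^T$ is *achievable* if some time-consistent policy $\pi$ satisfies
$$\mathcal I(c(Z))\le\rho_t\,\mathrm{OPT}(J)\tag{1}$$
for all $t=1,\dots,T$, all $t$-stage instances $J$ and all $Z\in\pi(J)$. A number $\rho$ is achievable if $(\rho,\dots,\rho)$ is. The *price of consistency* is the infimum of the achievable numbers. It is denoted by $\mathrm{PoC}^{\rm det}(T)$ or $\mathrm{PoC}^{\rm ran}(T)$, according to the setting.

Given $(\rho_1,\dots,\rho_T)$, call a strategy *acceptable* if it satisfies (1) and all its continuations are acceptable. The strategy of a $0$-stage instance is always acceptable. A policy as in Definition 3 proposes only acceptable strategies. Conversely, proposing all acceptable strategies is time-consistent. Thus a vector is achievable if and only if every instance with at most $T$ stages has an acceptable strategy.

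**Example 1.** Take one first-stage action, followed by $n$ equally likely events. After event $k$, the DM chooses between the cost vectors $e_k$ and $(1-\epsilon)\mathbf 1/\mathcal I(\mathbf 1)$. REA and GEP minimize $\mathcal I$ in the last stage, so both always take the second vector and reach the ex-ante value $1-\epsilon$. Always taking the first vector gives $\mathcal I(\mathbf 1/n)=1/P$. Hence neither policy guarantees a factor below $P$, even for two stages. ⋈

## 4 Price of Consistency for Deterministic Strategies

For $w\in W$, define
$$\alpha_0(w)=0,\qquad\alpha_t(w)=\max\Big\{\alpha_{t-1}(w),\ \frac{\mathcal I^*\big(w\vee\alpha_{t-1}(w)\big)}{\rho_t}\Big\}\quad(t=1,\dots,T).\tag{2}$$
If all $\rho_t$ are equal, induction shows that the maximum is always attained by the second term.

**Theorem 1.** For nonnegative costs and $\mathcal I$ as in Section 3, the vector $(\rho_1,\dots,\rho_T)$ is achievable with deterministic strategies if and only if $\alpha_T(w)\le1$ for all $w\in W$.

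Sufficiency is proved in Subsection 4.1 and necessity in Subsection 4.2.

### 4.1 A Time-Consistent Replanning Policy

The DM carries a plan along. She discards it only if its *total* expected cost is too large compared with the current *equitable* optimum.

**Lazy Replanning (LR).**

*Input:* a $t$-stage instance $J$ and a strategy $Z$ for it. *Output:* a strategy $\mathrm{LR}(J,Z)$.

- **Case $t=0$:** Return $Z$.
- **Case $t>0$:**
  1. If $|c(Z)|>\rho_t\,\mathrm{OPT}(J)$, replace $Z$ by an optimal strategy for $J$.
  2. Keep the first decision of $Z$, replace each continuation $Z^{x,s}$ by $\mathrm{LR}(J^{x,s},Z^{x,s})$, and return the result.

The LR policy proposes the outputs obtained from all inputs $Z$. Continuations of outputs are outputs, so the policy is time-consistent. When executed along the realized scenario, it solves at most $T$ ex-ante optimization problems.

**Proposition 1.** Suppose that $\alpha_T(w)\le1$ for all $w\in W$. Then, in either setting, $\hat Z=\mathrm{LR}(J,Z)$ is acceptable for every $t$-stage instance $J$ with $t\le T$ and every $Z$, and
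$$w\cdot c(\hat Z)\le\big(w\vee\alpha_t(w)\big)\cdot c(Z)\qquad(w\in W).\tag{3}$$

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Fix $w\in W$, write $\alpha_t=\alpha_t(w)$, and let $Z'$ be the plan after Step 1. Averaging (3) over the continuations of $Z'$ gives
$$w\cdot c(\hat Z)\le(w\vee\alpha_{t-1})\cdot c(Z').$$
If $|c(Z)|\le\rho_t\,\mathrm{OPT}(J)$, then $Z'=Z$. Since $w\le\mathbf 1$ and $\alpha_{t-1}\le\alpha_t\le1$,
$$w\cdot c(\hat Z)\le(w\vee\alpha_t)\cdot c(Z)\le|c(Z)|\le\rho_t\,\mathrm{OPT}(J).$$
Otherwise $Z'$ is optimal, and
$$w\cdot c(\hat Z)\le\mathcal I^*(w\vee\alpha_{t-1})\,\mathrm{OPT}(J)\le\alpha_t\rho_t\,\mathrm{OPT}(J).$$
The right-hand side is at most $\rho_t\,\mathrm{OPT}(J)$. It is also at most $\alpha_t|c(Z)|\le(w\vee\alpha_t)\cdot c(Z)$.

So (3) holds in both cases, and maximizing over $w\in W$ yields (1). The continuations of $\hat Z$ are acceptable by the induction hypothesis. □

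### 4.2 Optimality of the Policy

Call an instance *regular* if it has two actions per stage, all decision sequences are feasible, and the events between the stages are independent and uniform on $\{1,\dots,n\}$. The following construction applies in both settings.

Let $(\rho_1,\dots,\rho_T)$ be achievable. For $w\ne0$ and $0\le t\le T$, let $H^t_k(w)$ be the supremum of all numbers $a$ for which there is a regular $t$-stage instance such that

- some deterministic strategy has cost vector $e_k$, and
- every acceptable strategy $Z$ satisfies $w\cdot c(Z)\ge a$.

Put $H^t=(H^t_1,\dots,H^t_n)$. Clearly $H^0(w)=w$. The instance in which all cost vectors equal $e_k$ shows that $H_k^t(w)\ge w_k$. For $t\ge1$, we also have $H^t_k(w)\le\rho_t\mathcal I^*(w)<\infty$, because an acceptable strategy exists and $\mathrm{OPT}\le1$.

**Lemma 1.** Let $(\rho_1,\dots,\rho_T)$ be achievable, $1\le t\le T$, $w\ne0$, $h=H^{t-1}(w)$ and $0<\epsilon<1$. For any $y^1,y^2\ge0$, there is a regular $t$-stage instance such that, for $x=1,2$:

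(a) some deterministic strategy starting with action $x$ has cost vector $y^x$;

(b) every strategy $Z$ that starts with action $x$ and has acceptable continuations satisfies $w\cdot c(Z)\ge(1-\epsilon)\,h\cdot y^x$.

Moreover,
$$H^t(w)\ge H^{t-1}(w)\qquad\text{and}\qquad\mathcal I^*(H^{t-1}(w))\le\rho_t\,\mathcal I^*(w).\tag{4}$$

*Proof.* For $t=1$, give action $x$ the cost vector $y^x$. For $t>1$, choose for each $k$ a regular $(t-1)$-stage instance $J_k$ that witnesses the number $(1-\epsilon)h_k$ in the definition of $H^{t-1}_k(w)$. Let action $x$ followed by event $k$ lead to $J_k$, with all costs multiplied by $ny^x_k$. Multiplication by a positive number does not change the acceptable strategies, and branches with $y^x_k=0$ contribute nothing. Averaging over $k$ gives (a) and (b).

The choice $y^1=y^2=e_k$ gives $H^t_k(w)\ge(1-\epsilon)h_k$. Next, choose $y^1=y^2=y$ with $\mathcal I(y)=1$ and $h\cdot y=\mathcal I^*(h)$. Then $\mathrm{OPT}\le1$, and an acceptable strategy $Z$ satisfies
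$$(1-\epsilon)\mathcal I^*(h)\le w\cdot c(Z)\le\rho_t\,\mathcal I^*(w).$$
Letting $\epsilon\to0$ proves (4). □

*Proof of Theorem 1.* Sufficiency follows from Proposition 1. For necessity, let the vector be achievable and fix $w\in W$. We show by induction that $\alpha_t\le1$ and $H^t(w)\ge w\vee\alpha_t$. This is true for $t=0$.

Let $h=H^{t-1}(w)\ge w\vee\alpha_{t-1}$. By (4), $\mathcal I^*(h)\le\rho_t$, and so $\alpha_t\le1$. Choose $y$ with $\mathcal I(y)=1$ and $h\cdot y=\mathcal I^*(h)$. Take the instance of Lemma 1 with $y^1=(1-\epsilon)y/\rho_t$, and reset all cost vectors following action 2 to $e_k$.

In this instance, $\rho_t\,\mathrm{OPT}\le1-\epsilon$. Strategies starting with action 2 have cost vector $e_k$ and value $1$, so they are not acceptable. Every acceptable deterministic strategy $Z$ therefore starts with action 1 and satisfies $w\cdot c(Z)\ge(1-\epsilon)^2\,\mathcal I^*(h)/\rho_t$. Hence
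$$H^t_k(w)\ge\mathcal I^*(h)/\rho_t\ge\mathcal I^*(w\vee\alpha_{t-1})/\rho_t\qquad\text{for all }k.$$
Together with $H^t(w)\ge h$, this completes the induction. □

### 4.3 Explicit Values

**Corollary 1.** Every vector achievable with deterministic strategies satisfies $\rho_1\cdots\rho_T\ge P^{T-1}$. If $P=1$, then $\mathrm{PoC}^{\rm det}(T)=1$. If $P>1$, then
$$P^{1-1/T}\le\mathrm{PoC}^{\rm det}(T)<P .$$

*Proof.* The lower bounds follow from $\alpha_1=1/\rho_1$ and $\alpha_t\ge P\alpha_{t-1}/\rho_t$. If all $\rho_t$ equal $P$, induction gives $\alpha_t\le1$, so $P$ is achievable.

Let $P>1$. We claim that $\mathcal I^*(w\vee\alpha)<P$ for $w\in W$ and $\alpha<1$. Otherwise, some $y$ with $\mathcal I(y)=1$ satisfies $(w\vee\alpha)\cdot y\ge P\ge|y|$. Then $y$ is supported on the components with $w_i=1$, which gives the contradiction $w\cdot y=P>1$. Thus $\alpha_T(w)<1$ on $W$ for $\rho=P$. Since $W$ is compact and $\alpha_T$ is continuous in $(w,\rho)$, some $\rho<P$ is achievable. □

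By Example 1, LR thus has a strictly better common guarantee than REA and GEP, for every $T\ge2$ and every non-utilitarian function in our class.

For ordered weighted averages, a single vector $w$ decides achievability. Let $y_{(1)}\ge\dots\ge y_{(n)}$ be the ordered components of $y$.

**Corollary 2.** Let $\mathcal I(y)=\sum_i\omega_iy_{(i)}$ with $1=\omega_1\ge\dots\ge\omega_n\ge0$. Then the condition of Theorem 1 is equivalent to $\alpha_T(\omega)\le1$, and
$$\mathcal I^*(\omega\vee\alpha)=\sum_i\max(\omega_i,\alpha)\Big/\sum_i\omega_i .\tag{5}$$
In particular, for the mean of the $m$ largest costs, $P=n/m$ and $\mathrm{PoC}^{\rm det}(T)$ is the unique positive root of
$$\rho^T=\sum_{j=0}^{T-1}(P-1)^j\rho^{T-1-j}.\tag{6}$$
The Rawlsian measure is the case $m=1$.

*Proof.* Let $S_\ell(w)$ be the sum of the $\ell$ largest components of $w$. Write $y$ as a nonnegative combination of the indicator vectors of its upper level sets. As $\mathcal I$ is additive along this decomposition, we get $\mathcal I^*(w)=\max_{\ell\ge1} S_\ell(w)/S_\ell(\omega)$. So $\omega\in W$, and every $w\in W$ satisfies
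$$S_\ell(w\vee\alpha)=\max_{0\le j\le\ell}\,[S_j(w)+(\ell-j)\alpha]\le S_\ell(\omega\vee\alpha).$$
By induction, $\alpha_t(w)\le\alpha_t(\omega)$. Furthermore,
$$\frac{S_\ell(\omega\vee\alpha)}{S_\ell(\omega)}=1+\frac{\ell^{-1}\sum_{i\le\ell}(\alpha-\omega_i)^+}{\ell^{-1}\sum_{i\le\ell}\omega_i}$$
is nondecreasing in $\ell$, which proves (5).

If $\omega$ consists of $m$ ones followed by zeros, and all $\rho_t$ equal $\rho$, then $\alpha_t=(1+(P-1)\alpha_{t-1})/\rho$ as long as $\alpha_{t-1}\le1$. Both $(\alpha_t)$ and the solution of this linear recursion are nondecreasing. Therefore $\alpha_T\le1$ if and only if $\sum_{j<T}(P-1)^j/\rho^{j+1}\le1$, which gives (6). □

**Example 2.** For the Rawlsian measure, the pair $(\rho_1,\rho_2)$ is achievable exactly if $\rho_1(\rho_2-1)\ge n-1$. Insisting on optimality in the last stage thus forces $\rho_2\ge n$, whereas equal tolerances give $(1+\sqrt{4n-3})/2$.

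Next, let $\mu$ be the mean cost, $\Delta=n^{-2}\sum_{i,j}|y_i-y_j|$ and $0\le\lambda\le1/2$. The Gini-based measure $\mu+\lambda\Delta$ has weights proportional to $1+2\lambda(n+1-2i)/n$, and $P=1+2\lambda(n-1)/n$. For $n=2$ and $\lambda=1/2$, we get $\omega=(1,1/3)$ and $\mathrm{PoC}^{\rm det}(2)=(3+\sqrt{57})/8\approx1.32$.

A time-consistent GEA policy would give $\mathrm{PoC}^{\rm det}(2)=1$. So Corollary 1 contains the inconsistency results of [Gutjahr, 2021] for the Rawlsian measure and for $\lambda>0$. ⋈

We finally turn to the weaker condition mentioned after Definition 2.

**Proposition 2.** In the deterministic setting, replace time consistency by the requirement that, for $Z\in\pi(J)$, the first action of each continuation $Z^{x,s}$ is the first action of some member of $\pi(J^{x,s})$. Then the price equals $\mathrm{PoC}^{\rm det}(2)$ for every $T\ge2$.

*Proof.* The two requirements agree for $T=2$, which gives the lower bound. Let $\rho=\mathrm{PoC}^{\rm det}(2)$. By Theorem 1 and continuity, $\mathcal I^*(w\vee\rho^{-1})\le\rho$ on $W$. Recursively, let $\pi(J)$ consist of all strategies that satisfy the weaker requirement and have value at most $\rho\,\mathrm{OPT}(J)$.

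Call $Z$ *good* if it is optimal or if $|c(Z)|\le\rho\,\mathrm{OPT}(J)$. We show by induction that the first action of a good strategy $Z$ is the first action of a member of $\pi(J)$. This implies $\pi(J)\ne\emptyset$. The claim is clear for one stage.

For more stages, obtain $\tilde Z$ from $Z$ by replacing each continuation that is not good by an optimal one. By the induction hypothesis, $\tilde Z$ satisfies the weaker requirement. For each replaced continuation, $\mathrm{OPT}(J^{x,s})<|c(Z^{x,s})|/\rho$. Hence $w\cdot c(\tilde Z)\le(w\vee\rho^{-1})\cdot c(Z)$ for all $w\in W$. It follows that
$$\mathcal I(c(\tilde Z))\le\min\{|c(Z)|,\ \rho\,\mathcal I(c(Z))\}\le\rho\,\mathrm{OPT}(J),$$
so $\tilde Z\in\pi(J)$. □

## 5 Price of Consistency for Randomized Strategies

With lotteries, an unfair plan need not be discarded completely, since it can be kept with some probability. By Theorem 1 and Proposition 1, $\mathrm{PoC}^{\rm ran}(T)\le\mathrm{PoC}^{\rm det}(T)$, although the benchmark $\mathrm{OPT}$ now profits from lotteries as well.

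The exact condition uses a vector-valued counterpart of (2). For $w\ne0$, let $F^0(w)=w$ and
$$F^t_k(w)=\sup_{u\ge0}\ F^{t-1}_k(w+u)\left[1-\frac{\rho_t\,\mathcal I^*(u)}{\mathcal I^*(F^{t-1}(w+u))}\right]^+\qquad(k=1,\dots,n).\tag{7}$$
The maps $F^t$ are positively homogeneous, and $u=0$ shows that $F^t(w)\ge w$. Consider the conditions
$$\mathcal I^*(F^{t-1}(w))\le\rho_t\,\mathcal I^*(w)\qquad\text{for all }w\ne0.\tag{8}$$
If (8) holds for some $t$, then $F^t$ is finite, because
$$F^t_k(w)\le\sup_u\,[\mathcal I^*(F^{t-1}(w+u))-\rho_t\mathcal I^*(u)]^+\le\rho_t\,\mathcal I^*(w).$$
The recursion is stopped as soon as (8) fails.

**Theorem 2.** For nonnegative costs and $\mathcal I$ as in Section 3, the vector $(\rho_1,\dots,\rho_T)$ is achievable with randomized strategies if and only if (8) holds for $t=1,\dots,T$.

We use the following case of the minimax theorem [Sion, 1958]. If $C\subseteq\mathbb R^n$ is compact and convex, $U\subseteq\mathbb R^n$ is convex, and $\phi(y,u)$ is continuous, convex in $y$ and concave in $u$, then $\min_C\sup_U\phi=\sup_U\min_C\phi$.

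*Proof. Sufficiency.* Let $V_J(w)=\min_Zw\cdot c(Z)$. This function is nondecreasing and positively homogeneous in $w$, and it satisfies
$$V_J(w)=\min_x\sum_sp_sV_{J^{x,s}}(w),\qquad V_J(w)\le\mathcal I^*(w)\,\mathrm{OPT}(J).\tag{9}$$
Let $A(J)$ be the set of cost vectors of acceptable strategies. We show by induction on the number $t$ of stages that $A(J)$ is nonempty, compact and convex, and that
$$\min_{y\in A(J)}w\cdot y\le V_J(F^t(w))\qquad(w\ne0).\tag{10}$$
This is clear for $t=0$. For $t>0$, the cost vectors of the strategies with acceptable continuations form the nonempty compact convex set
$$C=\mathrm{conv}\bigcup_x\ \sum_sp_s\,A(J^{x,s}).$$
With $b=\rho_t\,\mathrm{OPT}(J)$, we have $A(J)=\{y\in C:\mathcal I(y)\le b\}$, which is compact and convex. The induction hypothesis and (9) give
$$\min_{y\in C}w\cdot y\le V_J(F^{t-1}(w)).\tag{11}$$
By the minimax theorem, together with (11), (9) and (8),
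$$\min_{y\in C}\mathcal I(y)=\max_{\mathcal I^*(w)\le1}\ \min_{y\in C}w\cdot y\le b.$$
So $A(J)$ is nonempty.

The expression $\sup_{u\ge0}[u\cdot y-b\,\mathcal I^*(u)]$ is zero if $\mathcal I(y)\le b$ and infinite otherwise. A second application of the minimax theorem therefore yields
$$\min_{y\in A(J)}w\cdot y=\sup_{u\ge0}\Big[\min_{y\in C}\,(w+u)\cdot y-b\,\mathcal I^*(u)\Big].$$
Fix $u$, and put $g=F^{t-1}(w+u)$ and $\kappa=[1-\rho_t\mathcal I^*(u)/\mathcal I^*(g)]^+$. By (9), $b\ge\rho_tV_J(g)/\mathcal I^*(g)$. In view of (11), the term under the supremum is at most $\kappa V_J(g)=V_J(\kappa g)$. Since $\kappa g\le F^t(w)$ by (7), inequality (10) follows.

*Necessity.* Let the vector be achievable, and let $H^t$ be defined as in Subsection 4.2, now for randomized strategies. We have $H^0=F^0$. Suppose that $H^{t-1}\ge F^{t-1}$. Then (4) gives (8) for this $t$, and it remains to show that $H^t\ge F^t$.

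Fix $w\neq0$, $u\ge0$ and $k$. Let $h=H^{t-1}(w+u)$, and choose $y$ with $\mathcal I(y)=1$ and $h\cdot y=\mathcal I^*(h)$. Apply Lemma 1 to the weight vector $w+u$, with
$$y^1=h_k\,y/\mathcal I^*(h),\qquad y^2=e_k.$$
Both vectors satisfy $h\cdot y^x=h_k$, and $\mathrm{OPT}\le h_k/\mathcal I^*(h)$. Whatever lottery an acceptable strategy $Z$ uses in the first stage, we get
$$(w+u)\cdot c(Z)\ge(1-\epsilon)h_k,\qquad u\cdot c(Z)\le\rho_t\,\mathcal I^*(u)\,h_k/\mathcal I^*(h).$$
Subtracting and letting $\epsilon\to0$ shows that
$$H^t_k(w)\ge h_k\,[1-\rho_t\mathcal I^*(u)/\mathcal I^*(h)]^+.$$
The right-hand side is nondecreasing in $h$, and $h\ge F^{t-1}(w+u)$. Taking the supremum over $u$ gives $H^t_k(w)\ge F^t_k(w)$. □

**Corollary 3.** If $P>1$ and $T\ge2$, then $\mathrm{PoC}^{\rm ran}(T)>1$. For the Rawlsian measure,
$$\mathrm{PoC}^{\rm ran}(2)=1+\frac{n-1}{1+2\sqrt{n-1}} .$$

*Proof.* For the first claim, it suffices to treat $T=2$. There are a strictly positive $y$ and a $w\in W$ such that $w\cdot y=\mathcal I(y)=1$ and $w$ is not a multiple of $\mathbf 1$. Indeed, otherwise $\mathcal I(y)=|y|/P$ on the open orthant, and continuity at $e_1$ gives $P=1$.

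Let $\bar w=|w|/n$, and choose $k$ with $w_k<\bar w$. Testing against $\mathbf 1/\mathcal I(\mathbf 1)$ shows that $\mathcal I^*(w+\mathbf 1)\ge P(\bar w+1)$. So the choice $u=\mathbf 1$ in (7) gives
$$F^1_k(w)\ge(w_k+1)\big(1-\rho/(\bar w+1)\big).$$
At $\rho=1$, the right-hand side exceeds $w_k$. Hence there is a $\delta>0$ such that $\mathcal I^*(F^1(w))\ge F^1(w)\cdot y\ge1+\delta$ for all $\rho$ close to $1$. For $\rho$ sufficiently close to $1$, this violates (8) at $t=2$.

For the Rawlsian measure, $\mathcal I^*(w)=|w|$. If $|w|=1$, then $F^1_k(w)=g(w_k)$ with the convex function
$$g(a)=\sup_{z\ge0}\,(a+z)\,[1-\rho z/(1+z)]^+ .$$
Here $g(1)=1$, and
$$g(0)=\sup_{z\ge0}\Big(2\rho-1-\frac{\rho}{1+z}-(\rho-1)(1+z)\Big)=\big(\sqrt\rho-\sqrt{\rho-1}\big)^2.$$
By convexity, $\sum_kg(w_k)$ is largest at a unit vector. So $\rho$ is achievable if and only if $1+(n-1)g(0)\le\rho$, that is, if and only if $\sqrt{n-1}\le\sqrt{\rho-1}\,(\sqrt\rho+\sqrt{\rho-1})$. Solving for $\rho$ gives the formula. □

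Table 1 shows some values.

Table 1: Worst-case factors for the Rawlsian measure

| $n$ | $\mathrm{PoC}^{\rm ran}(2)$ | $\mathrm{PoC}^{\rm det}(2)$ | $\mathrm{PoC}^{\rm det}(3)$ | REA and GEP ($T\ge2$) |
|---|---|---|---|---|
| 2 | 1.33 | 1.62 | 1.84 | $\ge2$ |
| 10 | 2.29 | 3.54 | 5.42 | $\ge10$ |
| 100 | 5.74 | 10.46 | 23.30 | $\ge100$ |

## 6 Asymptotic Size of the Price

For large $P$, both recursions can be solved asymptotically for all horizons at once. For $r\ge1$, define
$$\gamma(r)=\sup\ \Big(\sum_{j\ge0}r^{-j}\theta_j\Big)\prod_{j\ge0}(1-\theta_j),$$
where the supremum is over all finite sequences $\theta_0,\theta_1,\dots$ in $[0,1]$.

**Lemma 2.** The function $\gamma$ is continuous and nonincreasing, with $\gamma(1)=1/e$ and $\gamma(r)=1/4$ for $r\ge2$.

*Proof.* Monotonicity is clear. For $r=1$, the expression is at most $\sigma e^{-\sigma}\le1/e$, where $\sigma=\sum_j\theta_j$. Taking $L$ entries equal to $1/L$ approaches this bound.

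The single entry $\theta_0=1/2$ gives $\gamma(r)\ge1/4$. For $r\ge2$ and $\sigma=\sum_{j\ge1}\theta_j$, the expression is at most
$$(\theta_0+\sigma/2)(1-\theta_0)e^{-\sigma}\le\tfrac14(1+\sigma/2)^2e^{-\sigma}\le\tfrac14 .$$
Finally, $\gamma$ is a bounded supremum of continuous convex functions of $\log r$. It is therefore continuous for $r>1$ and lower semicontinuous at $r=1$. By monotonicity, it is continuous at $r=1$ as well. □

**Theorem 3.** For nonnegative costs, as $P\to\infty$,
$$\mathrm{PoC}^{\rm det}(T)=(1+o(1))\,P^{1-1/T},\qquad\mathrm{PoC}^{\rm ran}(T)=(1+o(1))\,\big(\gamma(P^{1/T})\,P\big)^{1-1/T},$$
uniformly over all $T\ge1$, all $n$ and all $\mathcal I$ as in Section 3. Moreover, $\mathrm{PoC}^{\rm ran}(T)\ge(P/4)^{1-1/T}$ holds for all $P$ and $T$.

The proof encloses (7) between two scalar recursions. Let all $\rho_t$ equal $\rho$, and let $m_t$ and $M_t$ be the infimum and the supremum of $\mathcal I^*(F^t(w))$ over $w\in W$. Then $m_0=M_0=1$ and $m_t\ge1$. Condition (8) reads $M_{t-1}\le\rho$. Put
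$$\Gamma(a_1,\dots,a_t)=\max_{\theta\in[0,1]^t}\Big(\sum_ja_j\theta_j\Big)\prod_j(1-\theta_j).$$

**Lemma 3.** Let $t\ge1$ and $M_0,\dots,M_{t-1}\le\rho$. Then
$$m_t\ge\frac P\rho\,\Gamma(m_0,\dots,m_{t-1}).\tag{12}$$
If $M_0,\dots,M_{t-1}\le\delta\rho$ for some $\delta<1$, then also
$$M_t\le1+\frac P{(1-\delta)\rho}\,\Gamma(M_0,\dots,M_{t-1}).\tag{13}$$

*Proof.* Let $w\in W$. Expanding the first factor in (7) repeatedly gives
$$F^t_k(w)=\sup_{u^1,\dots,u^t\ge0}\ w^0_k\ \prod_{j=1}^t\left[1-\frac{\rho\,\mathcal I^*(u^j)}{\mathcal I^*(F^{j-1}(w^{j-1}))}\right]^+,\tag{14}$$
where $w^t=w$ and $w^{j-1}=w^j+u^j$.

For (12), choose $u^j=(\theta_jm_{j-1}/\rho)\,e_k$. Since $\mathcal I^*(w^{j-1})\ge1$, the $j$th denominator is at least $m_{j-1}$, so the $j$th factor is at least $1-\theta_j$. Also $w^0_k\ge\sum_j\theta_jm_{j-1}/\rho$. Hence every component of $F^t(w)$ is at least $\Gamma(m_0,\dots,m_{t-1})/\rho$. Now use $\mathcal I^*(\mathbf 1)=P$.

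For (13), consider arbitrary $u^1,\dots,u^t$, and put
$$N_t=1,\qquad N_{j-1}=N_j+\mathcal I^*(u^j),\qquad\eta_j=\mathcal I^*(u^j)/N_{j-1},\qquad K_j=\rho/M_{j-1}\ge1/\delta .$$
Then $\mathcal I^*(w^{j-1})\le N_{j-1}$, so the $j$th factor in (14) is at most $[1-K_j\eta_j]^+$. Moreover, $w^0_k\le w_k+N_0\sum_j\eta_j$ and $N_0=\prod_j(1-\eta_j)^{-1}$. The expression under the supremum in (14) is therefore at most
$$w_k+\Big(\sum_j\eta_j\Big)\prod_j\frac{[1-K_j\eta_j]^+}{1-\eta_j}.$$
The second term vanishes unless $K_j\eta_j\le1$ for all $j$. In that case, $\theta_j=(1-\delta)K_j\eta_j$ lies in $[0,1]$, and
$$\frac{1-K_j\eta_j}{1-\eta_j}\le1-(K_j-1)\eta_j\le1-\theta_j .$$
Thus $F^t_k(w)\le w_k+\Gamma(M_0,\dots,M_{t-1})/((1-\delta)\rho)$ for every $k$. Applying $\mathcal I^*$ gives (13). □

*Proof of Theorem 3.* Both prices equal $1$ for $T=1$, so let $T\ge2$. Write $R=P^{1/T}$. Every sequence of triples $(n,\mathcal I,T)$ with $P\to\infty$ has a subsequence of one of the following two types, and it suffices to treat these:

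- Case (a): $R\to\infty$.
- Case (b): $R\to R_0\in[1,\infty)$, and hence $T\to\infty$.

By Lemma 2, the claimed randomized price is asymptotic to $(P/4)^{1-1/T}$ in Case (a), and to $\gamma(R_0)P/R_0$ in Case (b).

*Deterministic strategies.* The lower bound is in Corollary 1. Fix $\epsilon>0$ and let $\rho=(1+\epsilon)R^{T-1}$. From $\alpha_t\le(1+P\alpha_{t-1})/\rho$, we obtain
$$\alpha_T\le\sum_{j=0}^{T-1}\frac{P^j}{\rho^{j+1}}=\sum_{j=0}^{T-1}R^{\,j+1-T}(1+\epsilon)^{-j-1}.$$
In Case (a), the sum is at most $(1+\epsilon)^{-1}/(1-R^{-1})$, which is eventually below $1$. In Case (b), the factor $R^{j+1-T}=R^{j+1}/P$ is at most $1$ and tends to $0$ for each fixed $j$. So the sum tends to $0$ by dominated convergence. In both cases, $\rho$ is eventually achievable by Theorem 1.

*Randomized strategies, lower bound.* If $\rho$ is achievable, then Theorem 2 gives $m_{T-1}\le\rho$, and (12) holds for $t\le T-1$. Taking $\theta=(0,\dots,0,\frac12)$ yields $m_t\ge Pm_{t-1}/(4\rho)$. Hence $\rho\ge(P/4)^{1-1/T}$. This proves the last assertion of the theorem and settles Case (a).

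In Case (b), fix $0<\epsilon<1$, and suppose that $\rho=(1-\epsilon)\gamma(R_0)P/R_0$ is achievable for infinitely many members of the sequence. By the definition of $\gamma(R_0)$ and continuity in $r$, there are fixed numbers $\theta_0,\dots,\theta_{L-1}$ and $r>R_0$ with
$$\Big(\sum_jr^{-j}\theta_j\Big)\prod_j(1-\theta_j)\ge(1-\epsilon)\gamma(R_0)\,\frac r{R_0}=\frac{r\rho}P .$$
We claim that $m_t\ge r^{t-L+1}$ for $t\le T-1$. For $t<L$, this follows from $m_t\ge1$. For $t\ge L$, induction and (12) give
$$m_t\ge\frac P\rho\Big(\sum_{j<L}\theta_jm_{t-1-j}\Big)\prod_{j<L}(1-\theta_j)\ge r^{t-L}\cdot r .$$
Therefore $R^T=P\ge\rho\ge m_{T-1}\ge r^{T-L}$. Taking $T$th roots and passing to the limit yields $R_0\ge r$, a contradiction.

*Randomized strategies, upper bound.* Fix $0<\delta<1$. Suppose that $D\ge1$, $r\ge1$ and $\rho=P\gamma(r)/((1-\delta)^2r)$ satisfy
$$Dr\ge1/\delta,\qquad Dr^{T-2}\le\delta\rho,\qquad Dr^{T-1}\le\rho .\tag{15}$$
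Then $M_t\le Dr^t$ for $0\le t\le T-1$. Indeed, this holds for $t=0$. Since $\Gamma(1,r,\dots,r^{t-1})\le r^{t-1}\gamma(r)$, induction and (13) give
$$M_t\le1+\frac{P\,Dr^{t-1}\gamma(r)}{(1-\delta)\rho}=1+(1-\delta)Dr^t\le Dr^t .$$
So $\rho$ is achievable by Theorem 2.

In Case (a), take $D=1$ and $r=(P/4)^{1/T}$, which tends to infinity. Eventually $\gamma(r)=1/4$, so that $\rho=r^{T-1}/(1-\delta)^2=(P/4)^{1-1/T}/(1-\delta)^2$, and (15) holds.

In Case (b), take $D=1/\delta$ and $r=(\delta^2P/4)^{1/T}$. Then $r\to R_0$, and eventually $r\ge1$. Because $Dr^{T-1}=\delta P/(4r)\le\delta\rho$, condition (15) holds. By Lemma 2, $\rho$ is asymptotic to $\gamma(R_0)P/((1-\delta)^2R_0)$.

Since $\delta$ can be arbitrarily small, the proof is complete. □

## 7 Conclusions

For nonnegative costs and convex, positively homogeneous equitable aggregation functions, we have characterized the ex-ante guarantees that are compatible with time consistency. Some loss is unavoidable unless the DM is utilitarian. For short horizons and large $P$, however, it is far smaller than the worst-case loss of backward induction. With deterministic strategies, this advantage disappears as $T\to\infty$. With lotteries, an advantage of a factor close to $e$ remains for large $P$, however long the horizon is.

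Several questions remain. (i) Our lower bounds use general decision trees, and the price may be smaller for structured problems such as shelter location-allocation. (ii) The LR policy solves ex-ante problems exactly, so its behavior with approximate solvers is of practical interest. (iii) For randomized strategies and $T\ge3$, the exact price is given by a recursion, and we do not know a closed form even for the Rawlsian measure.
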